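# Local Competition Test: Sharp False Discovery Rate Bounds under $k$-wise Independent Null Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The knockoff and Target-Decoy filters control the false discovery rate (FDR) when all null labels are independent. We determine what happens when only every $k$ of them are. Consider the usual filter at level $\alpha$, with fair labels and $m$ hypotheses. For $k=2,3$, the worst-case FDR has order $\alpha\log(1/\alpha)$. For $k\ge4$ it is at most $\{3/2+O(k^{-1/2})\}\alpha$. No fixed $k$ gives FDR control, and for no fixed $k$ can the constant $3/2$ be lowered. When $k$ grows with $m$, the worst-case FDR tends to $\alpha$ if and only if $k/\log\log m\to\infty$. The proof shows that this same condition is necessary and sufficient for $k$-wise independence to determine all one-sided boundary-crossing probabilities of a Bernoulli random walk of length $m$. The results for $k\geq4$ extend to every symmetry parameter, with an explicit constant in place of $3/2$.

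## 1 Introduction

When many hypotheses are tested together, a standard goal is to bound the false discovery rate [5],
$$
\mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad \mathrm{FDP}=\frac{|\mathcal H_0\cap\mathcal R|}{1\vee|\mathcal R|},
$$
where $\mathcal H_0$ is the set of true nulls and $\mathcal R$ is the rejection set. Competition tests reach this goal without p-values. Each hypothesis receives a score and a win-loss label, and the losses above a threshold are used to estimate the false wins above it. The knockoff filter [2] and the Target-Decoy approach [12, 14] are the main examples.

Deng and Fu [9] separate the assumption behind these tests into three levels. The null labels are independent (i) of each other, (ii) of the alternative labels and (iii) of the scores. They point out that such independence may hold only locally, and they assume it within the groups of one given partition. Their two filters, GC and CGC, use this partition to set a threshold for each group.

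We ask whether local independence is enough for the ordinary pooled test when it holds everywhere. We keep levels (ii) and (iii), and require level (i) for *every* set of $k$ nulls. The group assumption of [9] then holds for all partitions into groups of size at most $k$. The grouped filters apply, but they gain little from such small groups. Before reporting anything, GC needs of order $1/\alpha$ discoveries in one group, and CGC needs of order $m/(\alpha k)$ in total. One might expect the pooled test to become valid as $k$ increases, since bounded independence approximately determines the outcome of any single linear threshold test [10]. Table 1 shows that the answer depends on $m$.

**Table 1.** Worst-case FDR of the pooled test with fair null labels. Here $\alpha<\Gamma(\alpha)\le3\alpha/2$, and $\Gamma(\alpha)/\alpha\to3/2$ as $\alpha\to0$.

| Order of independence | Worst-case FDR |
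|---|---|
| $k=2,3$, with $m$ unrestricted | of order $\alpha\log(1/\alpha)$ as $\alpha\to0$ |
| $k\ge4$, with $m$ unrestricted | between $\Gamma(\alpha)$ and $\Gamma(\alpha)+C\alpha/\sqrt k$ |
| $k\to\infty$ and $k=o(\log\log m)$ | tends to $\Gamma(\alpha)$ |
| $k=O(\log\log m)$ | has lower limit above $\alpha$ |
| $k/\log\log m\to\infty$ | tends to $\alpha$ |

The closest work on the pooled test is that of Zhang [22]. It shows that the FDR can approach one for exchangeable, pairwise uncorrelated scores, and it gives corrections based on the joint law of the labels. Its bounds through conditional odds, like those of [3] and [9, Theorem 2.5], compare one label with all the others. They give no information in our setting, where a label may be a function of the others. The bound $1.93$ of Katsevich and Sabatti [15] allows an arbitrary threshold, but it uses mutual independence of the null labels.

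On the probabilistic side, the special role of 4-wise independence for random walks is known [7, 16]. Bounded independence also determines the probability of an intersection of halfspaces when $k$ is polynomial in their number [11, 13]. Our filter involves up to $m$ halfspaces, so these results do not reach the scale $\log\log m$.

We make three contributions. First, we find the limit, as $k$ grows, of the worst-case FDR over problems of all sizes. It is obtained by replacing $\mathbb E[\mathrm{FDP}]$ with $\mathbb E[\mathrm{FDP}\vee\alpha]$ in the independent model. Second, we show that a bounded correction factor exists from $k=4$ onward and not before. Third, we prove that $\log\log m$ is the exact order of independence that must be exceeded for asymptotic validity.

Section 2 sets up the problem. Section 3 treats fixed $k$, and Section 4 treats growing $k$. Section 5 discusses the scope of the results. The proofs are in the supplementary material that follows the references.

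## 2 Local Competition Test: Framework

### 2.1 Notation

The alternatives are denoted by $\mathcal H_1$. We fix a symmetry parameter $r>0$ and a level $0<\alpha<1\wedge r$, and write
$$
p=\frac r{1+r},\qquad \sigma^2=p(1-p),\qquad q=\frac\alpha r,\qquad \ell=\log\log m .
$$
The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. The positive constants $c,C$ may change from line to line and depend only on $r$.

### 2.2 Competition statistics and filter

Hypothesis $j$ has a score $W_j\in\mathbb R$ and a label $L_j\in\{0,1\}$. Let $R_+(t)$ and $R_-(t)$ count the hypotheses with $W_j\ge t$ and label $1$ and $0$, respectively.

**Definition 2.1.** A score $t\in\{W_j\}$ is *feasible* if $1+R_-(t)\le qR_+(t)$. Let $T$ be the smallest feasible score, with $T=+\infty$ if there is none. The *competition filter* rejects $\{j:W_j\ge T,\ L_j=1\}$.

Following [9], we call $(\mathbf W,\mathbf L)$ *competition statistics* if, given $(\mathbf W,\mathbf L_{\mathcal H_1})$, the null labels are independent Bernoulli$(p)$ variables. The filter then has $\mathrm{FDR}\le\alpha$ [2, 9].

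### 2.3 Local competition statistics

**Definition 2.2.** We call $(\mathbf W,\mathbf L)$ *$k$-local competition statistics* if, given $(\mathbf W,\mathbf L_{\mathcal H_1})$, any $k$ or fewer null labels are independent Bernoulli$(p)$ variables.

By the tower property, these are group competition statistics in the sense of [9, Definition 3.2] for every partition with at most $k$ nulls per group. For an example with $r=1$, suppose that the law of $(\mathbf W,\mathbf L)$ is invariant under flipping the null labels along the words of a binary linear code. If the dual distance of the code exceeds $k$, the statistics are $k$-local.

Let $\mathrm{FDR}^*_{k,m}(\alpha)$ be the supremum of the FDR of the competition filter over $k$-local statistics with at most $m$ hypotheses. Put $\mathrm{FDR}^*_k(\alpha)=\sup_m\mathrm{FDR}^*_{k,m}(\alpha)$. Both quantities are nonincreasing in $k$.

## 3 FDR Bounds for a Fixed Order of Independence

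### 3.1 The limiting value

Define
$$
\Gamma(\alpha)=\sup\mathbb E[\mathrm{FDP}\vee\alpha],
$$
where the supremum is over ordinary competition statistics of all sizes. We evaluate it using the truncated geometric representation of the competition ratio introduced in [9].

**Proposition 3.1.** *Let*
$$
\gamma(r)=1+\frac{\lfloor r\rfloor+1}{r}\,p^{\lfloor r\rfloor+1}.
$$
*Then $\alpha<\Gamma(\alpha)\le\gamma(r)\alpha$, and $\Gamma(\alpha)/\alpha\to\gamma(r)$ as $\alpha\to0$.*

In particular, $\gamma(1)=3/2$. This value is nearly reached at ordinary levels: for $r=1$, the proof gives $\Gamma(0.1)>0.14$.

### 3.2 Upper and lower bounds

**Theorem 3.2.** *For every $k\ge4$,*
$$
\Gamma(\alpha)\le\mathrm{FDR}^*_k(\alpha)\le\Gamma(\alpha)+\frac{C\alpha}{\sqrt k}.
$$

The mechanism is as follows. If the filter stops near the top of the list, its FDP fluctuates around $\alpha$ or below. If it stops far down the list, its FDP can be almost exactly $\alpha$. Under independence, the top labels have little influence on whether a distant stop occurs. Under $k$-wise independence, they can decide this event almost completely. A distant stop can thus be made to occur just when the top of the list would have given $\mathrm{FDP}\le\alpha$.

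The restriction $k\ge4$ cannot be relaxed.

**Proposition 3.3.** *We have $\mathrm{FDR}^*_2(\alpha)\le C\alpha\log(e/\alpha)$. If $r=1$, then $\mathrm{FDR}^*_3(\alpha)\ge(\alpha/12)\log_2(1/\alpha)$.*

### 3.3 A correction through the adjustment parameter

Theorem 3.2 gives finite-sample control after the level is divided by a constant. The constant can be brought close to one by raising the adjustment parameter of [9, Definition 4.2].

**Proposition 3.4.** *For $b\ge1$, replace the feasibility condition by $b+R_-(t)\le qR_+(t)$. For 4-local statistics, the resulting filter has $\mathrm{FDR}\le\alpha(1+C/b)$. However, for every $b$ and $k$, some $k$-local statistics give $\mathrm{FDR}>\alpha$.*

Thus adjustment $b$ together with level $\alpha/(1+C/b)$ controls the FDR for all $m$, whereas no adjustment does so alone.

## 4 Asymptotic Theory and the Independence Threshold

### 4.1 Asymptotic FDR control

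**Theorem 4.1.** *Fix $r$ and $\alpha$. Let $m\to\infty$ and $k=k_m$.*

1. *If $k\to\infty$ and $k=o(\log\log m)$, then $\mathrm{FDR}^*_{k,m}(\alpha)\to\Gamma(\alpha)$.*
2. *If $k=O(\log\log m)$, then $\liminf\mathrm{FDR}^*_{k,m}(\alpha)>\alpha$.*
3. *If $k/\log\log m\to\infty$, then $\mathrm{FDR}^*_{k,m}(\alpha)\to\alpha$.*

Part 2 also applies along subsequences, so the condition in part 3 is necessary as well as sufficient. No regularity of the scores is assumed, and the number of discoveries need not diverge.

### 4.2 Boundary crossing under bounded independence

The main tool for part 3 concerns random walks alone. Let $X_1,\dots,X_m$ be Bernoulli$(p)$ variables and put $S_n=\sum_{i\le n}(X_i-p)/\sigma$. Write $\mathbb P_0$ for the law under which they are independent.

**Theorem 4.2.** *The quantity*
$$
\sup\big|\mathbb P\{S_n\ge B_n\text{ for some }n\le m\}-\mathbb P_0\{S_n\ge B_n\text{ for some }n\le m\}\big|
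$$
*tends to zero if and only if $k/\log\log m\to\infty$. The supremum is over all $k$-wise independent laws $\mathbb P$ and all boundaries $B_1,\dots,B_m\in\mathbb R\cup\{+\infty\}$.*

The scale can be understood by comparing two lengths. The maximum of $S_n/\sqrt n$ has order $\sqrt\ell$ [8]. At that height, a normal tail changes by a constant factor over a distance $\ell^{-1/2}$. The first $k$ moments locate a normal law to a resolution of order $k^{-1/2}$. The proof turns this comparison into a statement about irregular boundaries, which may involve many different heights.

## 5 Conclusion and Discussion

The pooled competition test needs very little mutual independence among its null labels, but the amount is unbounded. Any order growing faster than $\log\log m$ suffices asymptotically. Any fixed order allows an inflation factor approaching $\gamma(r)$ at small levels.

These are worst-case statements. The lower bound in Theorem 3.2 uses many widely separated scales, and hence an extremely large number of hypotheses. It rules out a uniform guarantee, but it does not predict the inflation in a data set of ordinary size. We have not computed the constants $C$, and we do not claim that the remainder $k^{-1/2}$ is sharp.

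Two questions remain. One is the limit of the worst-case FDR when $k/\log\log m$ tends to a positive constant. The other is the effect of also localizing levels (ii) and (iii).

---

# Supplementary Material

## A FDR Bounds for Local Competition Statistics

We condition on $(\mathbf W,\mathbf L_{\mathcal H_1})$ throughout. List the null labels as $X_1,X_2,\dots$ in order of decreasing score, and extend the list with independent Bernoulli$(p)$ variables. Put
$$
V_n=\sum_{i\le n}X_i,\qquad M_n^b=\frac{V_n}{b+n-V_n},\qquad M_n=M_n^1 .
$$
Let $\tau$ be the number of nulls with score at least $T$. Feasibility of $T$ gives
$$
\mathrm{FDP}\le qM_\tau. \tag{1}
$$
If exactly $n$ nulls lie at or above a score, its feasibility is a lower bound on $V_n$. Hence there is a deterministic boundary such that
$$
\tau=\max\{n\ge1:S_n\ge B_n\},\qquad\max\emptyset=0. \tag{2}
$$

We use two standard facts. Cramér's moderate deviation theorem gives $\mathbb P_0\{S_n\ge x\sqrt n\}/\bar\Phi(x)\to1$ uniformly for $x\le n^{1/7}$. The normal hazard rate satisfies
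$$
\varphi(x)/\bar\Phi(x)\le1+x_+ . \tag{3}
$$
All lemmas are proved in Section D.

**Lemma A.1.** *Suppose that the labels are $k$-wise independent. For even $\nu\in[4,k]$, we have $\|\max_{i\le n}|S_i|\|_\nu\le C\sqrt{\nu n}$. Consequently, for $x\geq0$,*
$$
\mathbb P\Big\{\max_{i\le n}|S_i|\ge x\sqrt n\Big\}\le Ce^{-c(x^2\wedge k)} .
$$

**Lemma A.2.** *Suppose that the labels are 4-wise independent. For $n_0,b\ge1$,*
$$
\mathbb E\sup_{n>n_0}(M_n-r)_+\le \frac{C}{\sqrt{n_0}},\qquad \mathbb E\sup_n(M_n^b-r)_+\le \frac Cb .
$$

**Proof of Proposition 3.1.** Work under $\mathbb P_0$. Let $Y$ be the length of the initial run of ones, so that $\mathbb P_0\{Y\ge y\}=p^y$ and $\mathbb E_0Y=r$. Let $\mathcal G_n=\sigma(V_n,X_{n+1},X_{n+2},\dots)$.

Given $\mathcal G_n$, the first $n$ labels are uniformly arranged. Their $n-V_n$ zeros split the ones into $1+n-V_n$ exchangeable runs. This gives the identity of [9],
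$$
\mathbb E_0[Y\wedge n\mid\mathcal G_n]=M_n .
$$
By (2), $\{\tau=n\}\in\mathcal G_n$. Applying Jensen's inequality on each of these events yields
$$
\mathbb E_0M_\tau\le r,\qquad\mathbb E_0[M_\tau\vee r]\le\mathbb E_0[Y\vee r]=r\gamma(r). \tag{4}
$$
The last equality follows from memorylessness. By (1), $\Gamma(\alpha)\le\gamma(r)\alpha$.

For the lower bounds, place $a=\lceil1/q\rceil$ alternatives with label $1$ above $n$ nulls, with distinct scores. The initial run of nulls is rejected, so
$$
\mathrm{FDP}\ge\frac{Y\wedge n}{a+Y\wedge n}.
$$
For large $n$ this exceeds $\alpha$ with positive probability, and therefore $\Gamma(\alpha)>\alpha$. Since $\alpha a\to r$, letting $\alpha\to0$ and then $n\to\infty$ proves the stated limit.

For $r=1$ and $\alpha=0.1$, take $a=8$ instead. The run is rejected when $Y\ge2$, which gives $\Gamma(0.1)\ge0.075+\sum_{y=2}^{10}2^{-y-1}y/(8+y)>0.14$. ∎

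**Proof of the upper bound in Theorem 3.2.** Take the largest upper level set of the scores that contains at most $k$ nulls. Let $F$ be the FDP of the filter run on this set alone. Its null labels are independent, so $\mathbb E[F\vee\alpha]\le\Gamma(\alpha)$. On $\{\tau\le k\}$ we have $\mathrm{FDP}=F$. By (1), in all cases,
$$
\mathrm{FDP}\le(F\vee\alpha)+q\sup_{n>k}(M_n-r)_+ .
$$
Lemma A.2 completes the proof. ∎

**Proof of Proposition 3.3.** Fix $\lambda>1$ with $\lambda^2p<1$, and take $x$ with $x/(1+x)\ge\lambda^2p$. If $M_n\ge x$, then $n\ge x$ and $V_n\ge\lambda^2pn$. For $\lambda^i\le n<\lambda^{i+1}$ and $n'=\lfloor\lambda^{i+1}\rfloor$, it follows that $V_{n'}\ge\lambda pn'$. By Chebyshev's inequality, this has probability at most $C/n'$. Summing over $i$ gives $\mathbb P\{\sup_nM_n\ge x\}\le C/x$. Integrating $\mathrm{FDP}\le1\wedge q\sup_nM_n$ proves the upper bound.

Now let $r=1$ and $s=\lfloor\log_2(1/\alpha)\rfloor+1$. Take independent fair bits $e_0,\dots,e_s$. For $0\le j<2^s$, with binary digits $j_1,\dots,j_s$ listed from the least significant, set
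$$
X_{j+1}=1+e_0+\sum_ie_ij_i\pmod2 .
$$
Any three distinct vectors $(1,j_1,\dots,j_s)$ are linearly independent over $\mathbb F_2$. The labels are therefore 3-wise independent. For $0\le i<s$, the initial run has length $2^i$ with probability $2^{-i-2}$.

Place $\lceil1/\alpha\rceil$ alternatives with label $1$ above these nulls. A run of length $2^i\leq1/\alpha$ gives $\mathrm{FDP}\ge\alpha2^i/3$. Hence $\mathrm{FDR}\ge s\alpha/12$. ∎

## B The Lower Bound of the FDR

We first change a far tail probability while preserving all $k$-dimensional marginals. The use of duality and hypercontractivity to make the marginals exact follows O'Donnell and Zhao [20].

**Lemma B.1.** *There is a constant $C_0=C_0(r)$ with the following property. Suppose that $\omega\to\infty$, $\omega=o(\sqrt n)$ and $\omega^2\ge C_0k$. For any real $z$, there is a $k$-wise independent Bernoulli$(p)$ law $\mathbb Q$ on $\{0,1\}^n$ such that, uniformly on $\{0,1\}^n$,*
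$$
\frac{d\mathbb Q}{d\mathbb P_0}=1-\cos\{\omega(S_n/\sqrt n-z)\}+o(1).
$$

A *head* is a finite testing problem with fixed scores, fixed alternative labels and independent null labels. By conditioning, $\Gamma(\alpha)$ is a supremum over heads.

**Proposition B.2.** *Let $F$ be the FDP of a head, let $K,\Lambda>0$, and put $\theta=C_0K/(1+C_0K)$. Then*
$$
\liminf_m\mathrm{FDR}^*_{\lfloor K\ell\rfloor,m}(\alpha)\ge\alpha+e^{-\theta\Lambda}\mathbb E(F-\alpha)_+-e^{-\Lambda}\mathbb E(\alpha-F)_+ . \tag{5}
$$

**Proof.** Implicit constants in this proof may depend on $\alpha,K,\Lambda$ and the head.

*The list.* Put
$$
J=\Big\lfloor\frac{\log m}{4\ell}\Big\rfloor,\qquad n_i=\lceil\sqrt m\rceil\lceil\log m\rceil^i,\qquad w=\lceil m^{1/16}\rceil .
$$
Define $z$ by $J\bar\Phi(z)=\Lambda$, so that $z^2\sim2\ell$. Below the head, place $w^2$ alternatives with label $0$. Then, for $i=1,\dots,J$, place a *block* of $n_i$ nulls followed by a *batch* of alternatives with label $1$. All new scores are distinct.

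A position is feasible when its slack $qR_+-R_--1$ is nonnegative. A null label $X$ changes the slack by $s(X-p)/\sigma-\mu$, where
$$
s=(1+q)\sigma,\qquad\mu=(1-p)(1-\alpha)>0 .
$$
Choose the size of batch $i$ so that the expected slack at its end is $-sz\sqrt{n_i}+O(1)$. This size is positive and $O(n_i)$. The list has $m^{3/4+o(1)}\le m$ hypotheses.

*The labels.* Set $\omega=z\sqrt{C_0K}$. Given the head labels, take the blocks to be independent. Give each block the product law if $F\le\alpha$, and the law of Lemma B.1 if $F>\alpha$. In either case, any $\lfloor K\ell\rfloor$ block labels are independent Bernoulli$(p)$ variables given the head. The statistics are therefore $\lfloor K\ell\rfloor$-local.

Let $Z_i$ be the standardized sum of block $i$. Under $\mathbb P_0$, Cramér's theorem shows that $z(Z_i-z)$, given $Z_i\ge z$, converges to a standard exponential variable, uniformly in $i$. Hence
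$$
\frac{\mathbb Q\{Z_i\ge z\}}{\bar\Phi(z)}\longrightarrow\int_0^\infty\{1-\cos(x\sqrt{C_0K})\}e^{-x}\,dx=\theta .
$$
The conditional probability of $\{\max_iZ_i<z\}$ thus tends to $e^{-\Lambda}$ if $F\le\alpha$, and to $e^{-\theta\Lambda}$ otherwise. Each block density is at most $3$, so these limits are unchanged when the cutoff $z$ is moved by $o(1/z)$.

*The FDP.* By Hoeffding's inequality and a union bound, the following holds with probability tending to one. In every block, $|Z_i|\le\ell$, and for every $n$ the sum of the first $n$ standardized labels is at most $w+n^{2/3}$ in absolute value. We work on this event.

The earlier blocks contribute $O(\ell\sqrt{n_i/\log m})$ to the centered slack at the end of batch $i$. The slack there is therefore
$$
s\sqrt{n_i}\,\{Z_i-z+o(1/z)\},
$$
uniformly in $i$. The slack increases within a batch. Within a block, it rises by at most $O(w)$ above its starting value, and $w=o(\sqrt{n_1}/z)$. In particular, the $w^2$ inserted losses make all of block 1 infeasible.

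Outside an event of probability $o(1)$, there are now two cases.

- If $\max_iZ_i<z$, no position in a block or batch is feasible. The rejection set is that of the head, so $\mathrm{FDP}=F$.
- Otherwise, the last feasible position lies in some batch $i$ or in block $i+1$. There are $n\ge n_i$ nulls at or above it, and its slack is $O(\ell\sqrt{n_i})=o(n)$. The number of false rejections is $(p+o(1))n$, and $R_-=(1-p+o(1))n$. Thus $qR_+=(1-p+o(1))n$ and $\mathrm{FDP}=\alpha+o(1)$.

Taking expectations proves (5). ∎

**Proof of the lower bound in Theorem 3.2, and of parts 1 and 2 of Theorem 4.1.** If $k$ is fixed or $k=o(\ell)$, then (5) applies for every $K>0$. Let $K\to0$, then let $\Lambda\to\infty$, and finally take the supremum over heads. This gives the lower bound $\Gamma(\alpha)$. Part 1 follows by combining it with the upper bound in Theorem 3.2.

If $k\le K\ell$, choose a head with $\mathbb E(F-\alpha)_+>0$. Since $\theta<1$, the right side of (5) exceeds $\alpha$ for large $\Lambda$. ∎

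**Proof of Proposition 3.4.** The upper bound follows from $\mathrm{FDP}\le q\sup_nM_n^b$ and Lemma A.2. Replacing $1$ by $b$ shifts the slack by a constant, so the proof of (5) applies unchanged. A head with $\lceil b/q\rceil$ winning alternatives above sufficiently many nulls has $\mathbb E(F-\alpha)_+>0$. Take $\Lambda$ large. ∎

**Proof of necessity in Theorem 4.2.** Suppose that $k\le K\ell$ along a subsequence. Use the list above with an empty head. By (2), $\{\tau\ge1\}$ is a boundary-crossing event. Its probability tends to $1-e^{-\Lambda}$ under $\mathbb P_0$. It tends to $1-e^{-\theta\Lambda}$ when the blocks have independent laws from Lemma B.1. ∎

## C FDR Control above the Independence Threshold

### C.1 Proof of sufficiency in Theorem 4.2

We reduce the crossing event to a count of exceedances on a grid, and then match all moments of this count. The comparison uses polynomial bounds as in [4, 6]. Because individual exceedances are rare, we need these bounds to have small relative error.

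**Lemma C.1.** *There is a constant $C_1=C_1(r)$ with the following property. Let $H\ge1$ and $0<\eta\le1/H$, and let $D$ be an integer with $\eta\sqrt D\ge C_1$. For every $n$ and every interval $I\subseteq[-H,H]$ of length $\eta$, there are polynomials $P^\pm$ of degree at most $2D$ such that $P^-\le\mathbf 1_I\le P^+$ on the support of $Z=S_n/\sqrt n$ under $\mathbb P_0$, and*
$$
\mathbb E_0(P^+-P^-)(Z)\le\frac{C}{\eta\sqrt D}\,\mathbb P_0\{Z\in I\}.
$$

Take any sequence of laws and boundaries with $k/\ell\to\infty$, and let $\mathcal C$ be the crossing event. Set $B_n=+\infty$ for $n>m$. All estimates stated for $\mathbb P$ also hold for $\mathbb P_0$.

Put $\eta=(k\ell)^{-1/4}$, so that $\eta\sqrt\ell\to0$ and $\eta\sqrt k\to\infty$. Lemma C.1 then has relative error $o(1)$ whenever $H=O(\sqrt\ell)$ and $D$ is a fixed fraction of $k$.

**Step 1: the boundary may be assumed to start late.** Let $n_*=\lfloor\sqrt k/2\rfloor$, and split the first $n_*^2$ times into $n_*$ equal windows. Some window contains the last crossing with probability at most $2/n_*$ under both laws. Setting $B_n=+\infty$ on this window changes both crossing probabilities by $o(1)$.

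Condition on the labels before the window. They have the same law under $\mathbb P$ and $\mathbb P_0$, and the remaining labels are at least $\lfloor k/2\rfloor$-wise independent. Either a crossing has already occurred, or we have a crossing problem for the remaining walk. After renaming $k$, we may thus assume that $B_n=+\infty$ for $n\le n_*$, where $n_*\to\infty$.

**Step 2: a grid adapted to the boundary.** Call $[2^j,2^{j+1})$ the $j$th *octave*, and put
$$
h_j=1\vee\min_{2^j\le n<2^{j+1}}B_n/\sqrt n .
$$
For a large constant $A$, Lemma A.1 bounds the probability of a crossing in an octave with $h_j^2>A\log j$ by $Cj^{-2}$. Only octaves with $2^{j+1}>n_*$ matter, so we can discard these octaves at total cost $o(1)$. The remaining ones have $h_j^2\le A\log j=O(\ell)$.

Fix a small $\delta>0$. Split each remaining octave into equal cells, whose number is the power of two in $[h_j^2/\delta,2h_j^2/\delta)$. This is the usual mesh for Gaussian extremes [21]. For large $m$ there are at most $e^{2\ell}$ cells. For a cell $g$ of octave $j$, with first time $n_g$, define
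$$
h_g=h_j,\qquad Z_g=\frac{S_{n_g}}{\sqrt{n_g}},\qquad z_g=\frac{\min_{n\in g}B_n}{\sqrt{n_g}},\qquad u_g=\frac{\delta^{1/4}}{h_g}.
$$
If $h_g>1$, then $z_g\ge h_g$. Each octave has a cell with $z_g\le2h_g$.

Keep the cells with $z_g\le\delta^{-1/8}h_g$. Summing over kept cells, define
$$
\Lambda=\sum_g\bar\Phi(z_g),\qquad N(y)=\sum_g\mathbf 1\{Z_g\ge y_g\}.
$$
We claim that
$$
\mathbb P\{N(z+u)\ge1\}-\mathrm{err}\le\mathbb P(\mathcal C)\le\mathbb P\{N(z-u)\ge1\}+\mathrm{err}, \tag{6}
$$
where $\mathrm{err}=Ce^{-c\delta^{-1/4}}\Lambda+o(1)$. The left inequality also holds for any subfamily of the kept cells, with its own $N$ and $\Lambda$.

By Lemma A.1, a crossing in the cells removed from octave $j$ has probability at most $C\exp(-c\delta^{-1/4}h_j^2)+Ce^{-ck}$. That octave contributes at least $e^{-Ch_j^2}$ to $\Lambda$. For small $\delta$, the removed cells are therefore covered by $\mathrm{err}$.

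For a kept cell, let
$$
O_g=\max_{n\in g}\frac{|S_n-S_{n_g}|}{\sqrt{n_g}},\qquad\mathcal E_g=\{O_g\ge u_g\vee|Z_g-z_g|\}.
$$
Outside $\mathcal E_g$, the inequality $Z_g\ge z_g+u_g$ implies a crossing in $g$, and a crossing in $g$ implies $Z_g\ge z_g-u_g$. To prove (6), it remains to show that
$$
\mathbb P(\mathcal E_g)\le Ce^{-c\delta^{-1/2}}\bar\Phi(z_g)+Ce^{-3\ell}. \tag{7}
$$

Put $v=\sqrt\delta/h_g$. The cell has length at most $v^2n_g$, so $\mathbb P\{O_g\ge iv\}\le Ce^{-c(i^2\wedge k)}$. This proves (7) if $z_g<0$. If $z_g\ge0$, cover $\mathcal E_g$ by the events
$$
\{O_g\ge iv,\ |Z_g-z_g|\le(i+1)v\},\qquad i\ge\lfloor\delta^{-1/4}\rfloor. \tag{8}
$$
For a large constant $A'$, their union over $i>A'\sqrt\ell$ has probability at most $Ce^{-3\ell}$.

For smaller $i$, cover the interval for $Z_g$ in (8) by consecutive intervals of length $\eta$, starting at its left endpoint. Add the majorants from Lemma C.1 with $D=\lfloor k/4\rfloor$. This gives a nonnegative majorant $P(Z_g)$ of degree at most $k/2$, with
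$$
\mathbb EP(Z_g)\le2\,\mathbb P_0\{Z_g\ge z_g-(i+1)v\}\le Ce^{i}\bar\Phi(z_g).
$$
The last step uses Cramér's theorem, (3) and $(1+z_g)v\le1$.

Reweight $\mathbb P$ by $P(Z_g)/\mathbb EP(Z_g)$; if the denominator vanishes, (8) has probability zero. Under the new law, the labels after time $n_g$ are $\lfloor k/2\rfloor$-wise independent Bernoulli$(p)$ variables. Indeed, the product of $P(Z_g)$ with a function of that many later labels has degree at most $k$. Lemma A.1 now bounds the probability of (8) by $Ce^{i-ci^2}\bar\Phi(z_g)$. Summing over $i$ proves (7), and hence (6).

**Step 3: the Gaussian count.** Let $\mathbb B$ be a Brownian motion, and put
$$
U_g=\mathbb B(n_g)/\sqrt{n_g},\qquad\widetilde N(y)=\sum_g\mathbf 1\{U_g\ge y_g\}.
$$
Consider thresholds with $|y_g-z_g|\le2u_g$. Write $\psi_g=\bar\Phi(y_g)$, $a_g=-\log\psi_g$ and $\Lambda_y=\sum_g\psi_g$. For small $\delta$, (3) gives $1/2\le\psi_g/\bar\Phi(z_g)\le2$. In particular, $a_g\ge h_g^2/2-C$.

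We claim that, for every subfamily, every $\varepsilon\in(0,1]$ and every integer $t\ge1$,
$$
\mathbb E\widetilde N(y)^t\le t!\,\Lambda_y\,(e^\varepsilon\Lambda_y+C_\varepsilon/\delta)^{t-1}, \tag{9}
$$
where $C_\varepsilon$ does not depend on $\delta$. For $t=2$ the factor $t!$ can be omitted.

The variables $U_g$ form a Markov chain with standard normal marginals. The correlation of $U_g$ and $U_{g'}$ is $\rho=e^{-\Delta/2}$, where $\Delta=|\log(n_g/n_{g'})|$. Gaussian hypercontractivity [18] states that
$$
|\mathbb Ef(U_g)f'(U_{g'})|\le\|f\|_{1+\rho}\|f'\|_{1+\rho}.
$$
By Hölder's inequality, the transition operator, restricted on its two sides to $[y_g,\infty)$ and $[y_{g'},\infty)$, has $L^2$ norm at most
$$
\kappa_{gg'}=\exp\Big\{-\frac{a_g+a_{g'}}2\tanh\frac\Delta4\Big\}
=\sqrt{\psi_g\psi_{g'}}\exp\Big\{\frac{(a_g+a_{g'})\rho}{1+\rho}\Big\}.
$$
For cells in time order, with repetitions allowed, the Markov property gives
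$$
\mathbb P\{U_{g_i}\ge y_{g_i}\text{ for all }i\le t\}\le\sqrt{\psi_{g_1}}\,\kappa_{g_1g_2}\cdots\kappa_{g_{t-1}g_t}\sqrt{\psi_{g_t}}. \tag{10}
$$

Let $\kappa'_{gg'}=\kappa_{gg'}\mathbf 1\{(a_g+a_{g'})\rho>\varepsilon\}$. Then $\kappa_{gg'}\le e^\varepsilon\sqrt{\psi_g\psi_{g'}}+\kappa'_{gg'}$. Fix $g$ in octave $j$, and sum $\kappa'_{gg'}$ over the cells of octave $j'$.

- If $|j-j'|\le1$, then $\kappa'_{gg'}\le Ce^{-ch_{j'}^2\Delta}$. Consecutive values of $\log n_{g'}$ differ by at least $c\delta/h_{j'}^2$. The sum is at most $C/\delta$.
- If $|j-j'|\ge2$, every nonzero term has $\Delta\ge\log2$ and $a_g+a_{g'}>\varepsilon e^{\Delta/2}$. It is thus at most $C\exp(-ch_{j'}^2-c\varepsilon2^{|j-j'|/2})$. The sum is at most $(C/\delta)\exp(-c\varepsilon2^{|j-j'|/2})$.

The symmetric matrix $\kappa'$ therefore has row sums at most $C_\varepsilon/\delta$. It follows that $\kappa$ has operator norm at most $e^\varepsilon\Lambda_y+C_\varepsilon/\delta$. Summing (10) proves (9). When $t=2$, the bound (10) is symmetric, so no ordering factor is needed.

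We also need the anti-concentration bound
$$
\mathbb P\{\widetilde N(z-u)\ge1\}-\mathbb P\{\widetilde N(z+u)\ge1\}\le C\delta^{1/8}. \tag{11}
$$
We use the argument of Nazarov [17]. The derivative of $\mathbb P\{\widetilde N(y)=0\}$ in $y_g$ is $\varphi(y_g)w_g$, where
$$
w_g=\mathbb P\{U_{g'}\le y_{g'}\text{ for all }g'\ne g\mid U_g=y_g\}.
$$
The event
$$
\{U_g>y_g,\ \ U_{g'}-y_{g'}\le\rho_{gg'}(U_g-y_g)\text{ for all }g'\ne g\}
$$
has probability $\bar\Phi(y_g)w_g$. These events are disjoint because $\rho_{gg'}<1$, so $\sum_g\bar\Phi(y_g)w_g\le1$. By (3), the derivative in direction $u$ is at most $\max_gu_g\{1+(y_g)_+\}\le C\delta^{1/8}$. Integration proves (11).

**Step 4: matching the counts.** Fix $\delta$, take a family of kept cells with $\Lambda$ bounded, and let $y=z+u$ or $y=z-u$. We show that
$$
\mathbb P\{N(y)\ge1\}-\mathbb P\{\widetilde N(y)\ge1\}\to0. \tag{12}
$$

Fix $t$ and a tuple of $t$ cells. Their distinct starting times cut the walk into at most $t$ disjoint increments, which we standardize. Choose a multiple $H$ of $\eta$, of order $\sqrt\ell$, so large that all these increments lie in $(-H,H)$ except with probability $O(e^{-3t\ell})$. Partition $[-H,H)$ into intervals of length $\eta$.

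For each resulting box, apply Lemma C.1 with $D=\lfloor k/(2t)\rfloor$. Telescoping, as in [13], gives
$$
\prod_iP_i^+-\sum_j(P_j^+-P_j^-)\prod_{i\ne j}P_i^+\le\prod_i\mathbf 1_{I_i}\le\prod_iP_i^+ .
$$
Both bounds have degree at most $k$ in the labels. Each box therefore has $\mathbb P$-probability $1+o(1)$ times its $\mathbb P_0$-probability, uniformly over boxes and tuples.

Each $Z_g$ in the tuple is a linear combination of the increments with a coefficient vector of unit length. It varies by at most $\eta\sqrt t$ on a box. Summing over boxes and over the at most $e^{2t\ell}$ tuples gives
$$
\begin{aligned}
\mathbb EN(y)^t&\le(1+o(1))\,\mathbb E_0N(y-\eta\sqrt t)^t+o(1),\\
\mathbb EN(y)^t&\ge(1-o(1))\,\mathbb E_0N(y+\eta\sqrt t)^t-o(1).
\end{aligned} \tag{13}
$$

The Skorokhod embedding realizes the independent walk as $S_n=\mathbb B(\varsigma_n)$. The stopping times $\varsigma_n$ have i.i.d. increments with mean one and finite variance. Hence
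$$
\mathbb E_0(S_n-\mathbb B(n))^2=\mathbb E_0|\varsigma_n-n|\le C\sqrt n .
$$
Let $R$ count the cells with $|Z_g-U_g|>n_g^{-1/8}$. Octave $j$ has $O(\log j)$ cells for fixed $\delta$, and $n_*\to\infty$. Therefore
$$
\|R\|_t\le\sum_g(Cn_g^{-1/4})^{1/t}\to0 .
$$

Put $d_g=\eta\sqrt t+n_g^{-1/8}$. Both counts on the right of (13) lie between $\widetilde N(y+d)-R$ and $\widetilde N(y-d)+R$. Since $\max_gd_gh_g\to0$, (3) gives
$$
\mathbb E[\widetilde N(y-d)-\widetilde N(y+d)]\to0 .
$$
By (9), this nonnegative difference has bounded moments of every order, so it tends to zero in $L^t$. We conclude that $\mathbb EN(y)^t-\mathbb E\widetilde N(y)^t\to0$ for every $t$.

By (9), the variables $\widetilde N(y)$ are tight. Each subsequential limit has a finite exponential moment, and so is determined by its moments. Along the same subsequence, $N(y)$ has the same limit. Since both counts are integer-valued, (12) follows.

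**Step 5: conclusion.** Fix $\varepsilon\in(0,1)$ and put $\Lambda_*=C_\varepsilon/(\varepsilon\delta)$. Choose $\delta$ so small that
$$
Ce^{-c\delta^{-1/4}}(\Lambda_*+1)+C\delta^{1/8}\le\varepsilon .
$$
If $\Lambda\le\Lambda_*$, then (6), (11) and (12) give $|\mathbb P(\mathcal C)-\mathbb P_0(\mathcal C)|\le2\varepsilon+o(1)$.

Otherwise, choose a subfamily whose $\Lambda$ lies in $[\Lambda_*,\Lambda_*+1]$, and let $y=z+u$. Then $\Lambda_y\ge\Lambda_*/2$. The Cauchy–Schwarz inequality and (9) with $t=2$ give
$$
\mathbb P\{\widetilde N(y)\ge1\}\ge\frac1{e^\varepsilon+2\varepsilon}\ge1-4\varepsilon .
$$
By (6) and (12), both crossing probabilities are at least $1-5\varepsilon-o(1)$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### C.2 Proof of part 3 of Theorem 4.1

Fix $n_0$. Let $\tau'$ be the last crossing in (2) up to time $n_0$, and define
$$
\widehat M=M_{\tau'}\mathbf 1\{\tau\le n_0\}+r\,\mathbf 1\{\tau>n_0\}.
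$$
Lemma A.2 gives $\mathbb EM_\tau\le\mathbb E\widehat M+C/\sqrt{n_0}$.

Condition on $X_1,\dots,X_{n_0}$. Then $M_{\tau'}\le n_0$ is fixed, and $\{\tau>n_0\}$ is a crossing event for a $(k-n_0)$-wise independent walk. Theorem 4.2 gives $\mathbb E\widehat M=\mathbb E_0\widehat M+o(1)$, uniformly over testing problems. By (4),
$$
\mathbb E_0\widehat M\le r+\mathbb E_0\sup_{n>n_0}(r-M_n)_+ .
$$
The last term tends to zero as $n_0\to\infty$, by the strong law and bounded convergence. Let $m\to\infty$ and then $n_0\to\infty$. By (1), $\limsup\mathrm{FDR}^*_{k,m}(\alpha)\le qr=\alpha$.

For the reverse inequality, take $n$ independent nulls followed by $\lceil(1+\varepsilon)np(1/\alpha-1)\rceil$ alternatives with label $1$. The whole list is feasible with probability tending to one. The FDR tends to $\{1+(1+\varepsilon)(1/\alpha-1)\}^{-1}$, which approaches $\alpha$ as $\varepsilon\to0$. ∎

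## D Proofs of Auxiliary Lemmas

**Proof of Lemma A.1.** This is a standard chaining bound; see [16]. A sum of $2^j$ standardized labels has the same $\nu$th moment as under independence, so its $L^\nu$ norm is at most $C\sqrt{\nu2^j}$. Every initial segment is a union of aligned dyadic intervals, with at most one of each length. Since $\nu\geq4$,
$$
\Big\|\max_{i\le n}|S_i|\Big\|_\nu\le C\sum_{2^j\le n}(n/2^j)^{1/\nu}\sqrt{\nu2^j}\le C\sqrt{\nu n}.
$$
For the tail bound, apply Markov's inequality with $\nu$ a small constant multiple of $x^2\wedge k$. Bounded values of $x^2\wedge k$ are absorbed into $C$. ∎

**Proof of Lemma A.2.** Let $y>0$. If $M_n^b\ge r+y$, then $n\ge yb$ and
$$
\sigma S_n\ge pb+\frac{y(n+b)}{(1+r)(1+r+y)} .
$$
By Lemma A.1 with $\nu=4$, this occurs for some $n\in[2^j,2^{j+1})$ with probability at most $C4^j/\{b+(y\wedge1)2^j\}^4$. Summing over $j$ with $2^{j+1}>yb$ gives $C/(yb)^2$.

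If $b=1$ and we also require $n>n_0$, the sum is at most $C/(y^4n_0^2)$ for $y\le1$, and at most $C/(n_0\vee y)^2$ for $y>1$. Truncate these bounds at one and integrate over $y$. ∎

**Proof of Lemma B.1.** Put $\xi_i=(X_i-p)/\sigma$ and $f=\cos\{\omega(S_n/\sqrt n-z)\}$. Write $e^{\mathrm i\omega\xi_i/\sqrt n}=u+v\xi_i$. Then $|u|^2+|v|^2=1$ and $n|v|^2\sim\omega^2$.

The products of distinct $\xi_i$ are orthonormal under $\mathbb P_0$. The projection of $e^{\mathrm i\omega S_n/\sqrt n}$ onto degrees at most $k$ therefore has squared norm
$$
\mathbb P\{\mathrm{Bin}(n,|v|^2)\le k\}\le\exp\{k-(1-e^{-1})n|v|^2\}\le e^{-\omega^2/2},
$$
provided that $C_0$ is large.

Hypercontractivity on the biased cube gives $\|P\|_2\le C^k\|P\|_1$ for every polynomial $P$ of degree at most $k$ [19, Chapter 10]. Enlarging $C_0$, we obtain $|\mathbb E_0fP|\le\varepsilon\|P\|_1$ for all such $P$, where $\varepsilon=e^{-\omega^2/8}$.

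By the Hahn–Banach theorem, there is a function $g$ with $\|g\|_\infty\le\varepsilon$ such that $f-g$ is orthogonal to all these polynomials. The function $1-(f-g)/(1+\varepsilon)$ is nonnegative and is the required density. ∎

**Proof of Lemma C.1.** If $n\le2D$, interpolation represents $\mathbf 1_I$ exactly. Assume that $n>2D$.

We use the Chebyshev–Markov–Stieltjes inequality [1, Section 2.5]. If a law has the same first $2D$ moments as $Z$, then the two distribution functions differ at $x$ by at most
$$
\lambda_D(x)=\min\{\mathbb E_0Q(Z)^2:\deg Q\le D,\ Q(x)=1\}.
$$
The support of $Z$ has spacing $1/(\sigma\sqrt n)$, which is at most $\eta/2$ when $C_1$ is large. On this support, $I$ agrees with $(x,x']$ for two support points within distance $\eta$ of $I$. Linear programming duality on the finite support gives polynomials $P^\pm$ with expected gap at most $2\lambda_D(x)+2\lambda_D(x')$.

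Let $f$ be the mass function of $Z$. It is log-concave and has order $n^{-1/2}$ near zero. The ratio of consecutive binomial probabilities gives, at support points with $|x|,|y|\le c\sqrt n$,
$$
|\log f(x)-\log f(y)|\le C(1+|x|+|y|)|x-y|.
$$
For a support point $x$ within distance $\eta$ of $I$, it follows that
$$
\sqrt n f(x)\ge ce^{-CH^2},\qquad\mathbb P_0\{Z\in I\}\ge c\eta\sqrt n f(x). \tag{14}
$$
It remains to prove $\lambda_D(x)\le Cf(x)\sqrt{n/D}$.

By log-concavity, there is $\vartheta$ with $|\vartheta|\le CH$ such that $f(y)e^{\vartheta(y-x)}\le f(x)$ for all $y$. Let $\beta=c_1\sqrt D$, where $c_1$ is small, and define
$$
G(u)=e^{\vartheta u/2}\frac{\sin\beta u}{\beta u}=\frac1{2\beta}\int_{-\beta}^\beta e^{(\vartheta/2+\mathrm iv)u}\,dv .
$$
Then $G(0)=1$. Summing over the support of $Z$ gives
$$
\mathbb E_0G(Z-x)^2\le f(x)\sum_y\big(1\wedge|\beta(y-x)|^{-2}\big)\le Cf(x)\sqrt{n/D}.
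$$

As in [11], we pass from this entire function to its Taylor polynomial $Q$ of degree $D$. Since $D\ge C_1^2H^2$, we have $|\vartheta|\le\beta$ for large $C_1$. Hence
$$
|G(u)-Q(u)|\le\frac{(2\beta|u|)^{D+1}}{(D+1)!}e^{|\vartheta u|/2}.
$$
The variable $Z$ is sub-Gaussian and $|x|\le2H$. By the Cauchy–Schwarz inequality,
$$
\|(G-Q)(Z-x)\|_2\le(Cc_1)^{D+1}e^{CH^2},
$$
where $C$ does not depend on $c_1$. Choose $c_1$ with $Cc_1\le e^{-1}$, and then choose $C_1$ large. By (14), the square of this error is at most $f(x)\sqrt{n/D}$. Since $Q(0)=1$, the polynomial $Q(\cdot-x)$ gives the required bound on $\lambda_D(x)$. ∎
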